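\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newcommand{\E}{\mathrm E}

\title{\LARGE\bf A Short Proof of the Stability Conditions for Two-Link Routing under Random Sensing Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing that reacts to measured congestion can overload a link whose sensor has failed. Xie and Jin studied this effect for two parallel links with logit routing, exponential flow functions, and faults driven by an ergodic four-state Markov chain. They obtained one necessary and one sufficient condition for the time-averaged mean traffic density to be bounded. We give a short, self-contained proof of both conditions, with their hypotheses unchanged. The only facts needed about the fault process are the Markov property and convergence to the steady-state distribution. No infinitesimal generator, mode-dependent Lyapunov function, Foster--Lyapunov theorem, or ergodicity of the traffic densities is used. Under the sufficient condition, the proof also bounds the time-averaged mean density explicitly in terms of a mixing time of the faults.
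\end{abstract}

\section{Introduction}

Route guidance steers drivers away from roads that are reported to be congested. A sensor that fails and reports an empty road therefore attracts traffic, whatever the true state of the road. If failures keep recurring, congestion can grow without bound even though demand is below the total capacity. Xie and Jin \cite{xj} quantified this effect for two parallel links. Their main theorem gives a necessary condition and a sufficient condition for stability, and their throughput bounds are derived from it.

In this paper, we prove that theorem by elementary means. The original proof of sufficiency builds a switched quadratic Lyapunov function whose coefficients solve a linear system in the transition rates. It applies the generator of the joint fault--density process to this function, estimates the result on four regions, and invokes the Foster--Lyapunov theory of Meyn and Tweedie \cite{mt}. The original proof of necessity appeals to ergodicity of the joint process, and it refers to \cite{ja} for the requirement that demand be strictly below capacity.

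We know of no other proof of the theorem, and work on neighboring models uses similar tools. Jin and Amin \cite{ja} treated parallel fluid queues with random capacities by means of a switched exponential Lyapunov function. Tang and Jin \cite{tj} used switched piecewise polynomial Lyapunov functions for acyclic networks. Tang, Jin and Ozbay \cite{tjo} applied the Foster--Lyapunov criterion to a discrete-time two-link model with random driver compliance.

Our argument for sufficiency follows one scalar, the total density $W$ in excess of a threshold. Whenever $W$ is positive, its rate of change is at most a number that depends only on the current fault mode and is negative on average. The difficulty is that $W$ and the mode are correlated. We remove it by replacing $W$ with its value a fixed time earlier. This costs only a constant, because $W$ has bounded speed, and it gives the fault chain time to approach its steady state. One integration then finishes the proof. For necessity, we show directly that the mean density diverges from a suitable initial condition if one of the stated inequalities fails.

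Several ingredients are borrowed. The excess $W$, the use of monotonicity, and the invariant lower bound on the densities come from \cite{xj}. Adding the two drifts when both links are congested appears, for a model without fault modes, in \cite{tjo}. Conditioning on the state one mixing time earlier is a standard device in stochastic approximation \cite[Section~4.4]{bt}, \cite{sy}, and it is closely related to multi-slot drift arguments for queues \cite{neely}. What we add is the observation that, in this model, the device replaces both the construction of the switched Lyapunov function and the general stability theory.

Our contributions are thus (i) a short proof of the whole of \cite[Theorem~1]{xj}, (ii) an explicit density bound under its sufficient condition, and (iii) a single computation that recovers both throughput lower bounds of \cite{xj}. Section~\ref{sec:model} recalls the model. Section~\ref{sec:stability} states and proves the theorem. Section~\ref{sec:resilience} deduces the throughput bounds, and Section~\ref{sec:concluding} concludes.

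\section{Dynamic flow model with sensing faults}\label{sec:model}

The model is that of \cite{xj}. A constant demand $\eta\ge0$ is split between two links with capacities $F_1,F_2\ge0$, where $F_1+F_2=1$. At density $x_k\ge0$, link $k$ discharges at rate
\[
f_k(x_k)=F_k(1-e^{-x_k}).
\]
The sensors are in one of four \emph{modes} $s\in\mathcal S=\{1,2,3,4\}$. In mode $s$ they report $\hat x=T_s(x)$, where
\[
T_1(x)=(x_1,x_2),\quad T_2(x)=(0,x_2),\quad T_3(x)=(x_1,0),\quad T_4(x)=(0,0).
\]
Given a sensitivity $\beta>0$, the share of demand sent to link $k$ and the net flow into that link are
\[
\mu_k(s,x)=\frac{e^{-\beta\hat x_k}}{e^{-\beta\hat x_1}+e^{-\beta\hat x_2}},
\qquad
G_k(s,x)=\eta\mu_k(s,x)-f_k(x_k).
\]
These formulas show that, in each mode, $G_k$ is nonincreasing in $x_k$ and nondecreasing in the other coordinate.

The mode $S(t)$ is a continuous-time Markov chain on $\mathcal S$ with constant transition rates. It is assumed to be ergodic with steady-state distribution $(p_s)$, so that
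\begin{equation}\label{mix}
\lim_{t\to\infty}\Pr\{S(t)=s'\mid S(0)=s\}=p_{s'},\qquad s,s'\in\mathcal S.
\end{equation}
The density vector $X(t)\in\mathbb R_{\ge0}^2$ is continuous in $t$, and between mode switches it satisfies
\begin{equation}\label{ode}
\dot X_k(t)=G_k\big(S(t),X(t)\big),\qquad k=1,2.
\end{equation}
Thus $X(t)$ is determined by $X(0)$ and the modes up to time $t$. Its paths are Lipschitz because $G$ is bounded.

Write $|x|=x_1+x_2$ for a density vector and $y_+=\max\{y,0\}$ for a real number. The network is called \emph{stable} if, for some $Z<\infty$, every initial condition in $\mathcal S\times\mathbb R_{\ge0}^2$ gives
\begin{equation}\label{stable}
\limsup_{t\to\infty}\frac1t\int_0^t\E|X(r)|\,dr\le Z.
\end{equation}

\section{Stability analysis}\label{sec:stability}

\begin{thm}[Xie and Jin {\cite[Theorem~1]{xj}}]\label{thm}
The following hold for the network of Section~\ref{sec:model}.
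\begin{enumerate}
\item If the network is stable, then
\begin{subequations}
\begin{align}
\eta\Big(\frac{p_2}{1+e^{-\beta\underline x_2}}+\frac{p_4}2\Big)&\le F_1,\label{n1}\\
\eta\Big(\frac{p_3}{1+e^{-\beta\underline x_1}}+\frac{p_4}2\Big)&\le F_2,\label{n2}\\
\eta&<1,\label{n3}
\end{align}
\end{subequations}
where $\underline x_k$ is the zero of
\[
h_k(y)=\eta\frac{e^{-\beta y}}{1+e^{-\beta y}}-F_k(1-e^{-y}),\qquad y\ge0.
\]
\item The network is stable if some $\theta\in\mathbb R_{\ge0}^2$ satisfies
\begin{equation}\label{suff}
\sum_{s\in\mathcal S}p_sD_s<0,
\qquad\text{where}\quad
D_s=\max_{k\in\{1,2\}}\big\{\eta\mu_k(s,\theta)-f_k(\theta_k)\big\}.
\end{equation}
\end{enumerate}
\end{thm}

If $F_k>0$, then $h_k$ decreases strictly from $\eta/2$ to $-F_k$, so $\underline x_k$ exists and is unique. In the degenerate case $F_k=0$, the theorem holds with any $\underline x_k\in[0,\infty]$.

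\subsection{Proof of necessary condition}

The network is unstable if $\E|X(t)|\to\infty$ for even one initial condition.

Suppose that $\eta\ge1$. Adding the two equations in \eqref{ode} gives
\[
\frac d{dt}|X|=\eta-1+F_1e^{-X_1}+F_2e^{-X_2}\ge e^{-|X|}.
\]
Hence $\frac d{dt}e^{|X|}\ge1$, and $|X(t)|\ge\log(1+t)$ on every path. This proves \eqref{n3}.

If $F_2=0$, then $F_1=1$ and \eqref{n1} follows from \eqref{n3}. Otherwise, start from $X(0)=(0,\underline x_2)$ in any mode. Since $\hat x_1\ge0$ and $\hat x_2\le x_2$, we have $G_2(s,x)\ge h_2(x_2)$, which is positive for $x_2<\underline x_2$. So $X_2$ never drops below $\underline x_2$. The share of link~1 is therefore at least $1/(1+e^{-\beta\underline x_2})$ in mode~2, and it equals $1/2$ in mode~4. Its outflow is at most $F_1$, so
\[
\E X_1(t)\ge\int_0^t\bigg[\eta\Big(\frac{\Pr\{S(r)=2\}}{1+e^{-\beta\underline x_2}}+\frac{\Pr\{S(r)=4\}}2\Big)-F_1\bigg]dr.
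\]
If \eqref{n1} fails, the integrand has a positive limit by \eqref{mix}, and $\E X_1(t)\to\infty$. This proves \eqref{n1}. Exchanging the links gives \eqref{n2}.\hfill$\square$

\subsection{Proof of sufficient condition}

Fix $\theta$ as in \eqref{suff} and any initial condition, and define the excess
\[
W(t)=(X_1(t)-\theta_1)_++(X_2(t)-\theta_2)_+.
\]

\emph{Step 1: a bound along each path.}
The number $\sigma=\eta-f_1(\theta_1)-f_2(\theta_2)$ equals $G_1(s,\theta)+G_2(s,\theta)$ for every $s$, so $\sigma\le2D_s$ for every $s$. By \eqref{suff} some $D_s$ is negative, and hence $\sigma<0$. It follows that $\eta<1$ and
\begin{equation}\label{sigma}
\sigma<\sigma/2\le D_s,\qquad s\in\mathcal S.
\end{equation}

Each term of $W$ is Lipschitz and nonnegative. It is therefore differentiable almost everywhere, with derivative zero at any such time at which it vanishes. Thus, for almost every $t$,
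\[
\dot W=\sum_{k:\,X_k>\theta_k}G_k(S,X).
\]
This is an inflow in $[0,1]$ minus an outflow in $[0,1]$, so $|\dot W|\le1$. For the same reason, $|D_s|\le1$.

If only link $k$ exceeds its threshold, the monotonicity of $G_k$ gives $\dot W\le G_k(S,\theta)\le D_S$. If both links do, then $\dot W=\eta-f_1(X_1)-f_2(X_2)\le\sigma\le D_S$ by \eqref{sigma}. If neither does, then $W=0$. In every case,
\begin{equation}\label{path}
W(t)\dot W(t)\le W(t)D_{S(t)}\qquad\text{for almost every }t.
\end{equation}

\emph{Step 2: averaging after a delay.}
By \eqref{mix} and \eqref{suff}, there are constants $c>0$ and $\tau\ge0$ such that
\begin{equation}\label{tau}
\E[D_{S(\tau)}\mid S(0)=s]\le-c,\qquad s\in\mathcal S.
\end{equation}
Since $W(r)$ is nonnegative and determined by the modes up to time $r$, the Markov property gives
\begin{equation}\label{markov}
\E\big[W(r)D_{S(r+\tau)}\big]\le-c\,\E W(r).
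\end{equation}
By \eqref{path} and the bounds $|\dot W|\le1$ and $|D_s|\le1$, for almost every $r\ge0$,
\[
\frac d{dr}\,\frac{W(r+\tau)^2}2\le W(r+\tau)D_{S(r+\tau)}\le W(r)D_{S(r+\tau)}+\tau.
\]
Integrate over $[0,t]$ and take expectations. All terms are bounded, because $0\le W(r)\le W(0)+r$. Dropping $W(t+\tau)^2\ge0$ and using \eqref{markov}, we obtain
\[
-\frac{(W(0)+\tau)^2}2\le-c\int_0^t\E W(r)\,dr+\tau t.
\]
Since $|X|\le|\theta|+W$, this yields
\begin{equation}\label{bound}
\frac1t\int_0^t\E|X(r)|\,dr\le|\theta|+\frac\tau c+\frac{(W(0)+\tau)^2}{2ct},\qquad t>0.
\end{equation}
So \eqref{stable} holds with $Z=|\theta|+\tau/c$, which does not depend on the initial condition.\hfill$\square$

\section{Resilience analysis}\label{sec:resilience}

The \emph{resilience score} of \cite{xj} is the supremum of the demands for which the network is stable. Propositions~1 and~2 of \cite{xj} bound it from below by two separate calculations. Although the proof of Theorem~\ref{thm} is already complete, we note that both bounds follow from sending $\theta$ to infinity in \eqref{suff}.

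\begin{prp}\label{prp}
Let $\Delta=F_1-F_2\ge0$. The network of Section~\ref{sec:model} is stable if
\begin{equation}\label{explicit}
\Big(p_3+\frac{p_4}2\Big)\eta+\Big(\frac{p_1}2+p_2\Big)(\eta-\Delta)_+<F_2.
\end{equation}
\end{prp}

\emph{Proof}: Fix $q\in(0,1)$. Let $\theta_1,\theta_2\to\infty$, holding their difference at the value for which $\mu_1(1,\theta)=q$. In modes $s=1,2,3,4$, the share $\mu_1(s,\theta)$ tends to $m_s=q,1,0,\frac12$, respectively, and
\[
D_s+F_2\to\max\{\eta m_s-\Delta,\ \eta(1-m_s)\}.
\]
For $s=2,3,4$, these limits are $(\eta-\Delta)_+$, $\eta$ and $\eta/2$. For $s=1$, the limit can be made arbitrarily close to $(\eta-\Delta)_+/2$: take $q=(\eta+\Delta)/(2\eta)$ if $\eta>\Delta$, and $q$ close to $1$ otherwise. Thus $\sum_sp_sD_s+F_2$ comes arbitrarily close to the left side of \eqref{explicit}, and \eqref{suff} holds for some $\theta$.\hfill$\square$

\medskip
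\emph{Equal capacities:} If $\Delta=0$, then \eqref{explicit} reads $(1+p_2+p_3)\eta<1$. This gives \cite[Proposition~1]{xj}.

\emph{Equal fault probabilities:} If $p_2=p_3$, then \eqref{explicit} reads $(1-p_1)\eta+(1-p_4)(\eta-\Delta)_+<1-\Delta$. Equivalently,
\[
(1-p_1)\eta<1-\Delta\qquad\text{and}\qquad(1+2p_2)\eta<1-p_4\Delta.
\]
This gives \cite[Proposition~2]{xj}.

\section{Concluding remarks}\label{sec:concluding}

Both stability conditions of Xie and Jin follow from differential inequalities along sample paths, the Markov property, and the convergence \eqref{mix}. Bound \eqref{bound} also separates two roles of the fault process. Its steady-state distribution determines whether the sufficient condition holds, while its speed of mixing enters only through the term $\tau/c$ in $Z$. We have not tried to close the gap between the two conditions. For more than two links, Step~2 needs only a change of constants, but Step~1 would require a bound on the net flow into every nonempty set of links.

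\begin{thebibliography}{9}

\bibitem{xj}
Q.~Xie and L.~Jin, ``Resilience of dynamic routing in the face of recurrent and random sensing faults,'' arXiv:1909.11040, 2019.

\bibitem{mt}
S.~P. Meyn and R.~L. Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes,'' \emph{Advances in Applied Probability}, vol.~25, no.~3, pp.~518--548, 1993.

\bibitem{ja}
L.~Jin and S.~Amin, ``Stability of fluid queueing systems with parallel servers and stochastic capacities,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~11, pp.~3948--3955, 2018.

\bibitem{tj}
Y.~Tang and L.~Jin, ``Analysis and control of dynamic flow networks subject to stochastic cyber-physical disruptions,'' arXiv:2004.00159, 2020.

\bibitem{tjo}
Y.~Tang, L.~Jin, and K.~Ozbay, ``How does driver non-compliance destroy traffic routing control?'' arXiv:2304.00248, 2023.

\bibitem{bt}
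D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{sy}
R.~Srikant and L.~Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' arXiv:1902.00923, 2019.

\bibitem{neely}
M.~J. Neely, ``Stability and capacity regions for discrete time queueing networks,'' arXiv:1003.3396, 2010.

\end{thebibliography}

\end{document}
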